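# When Do Joint M-Best-Diverse Labelings Decouple? A Dichotomy for Submodular Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint inference of $M$ diverse low-energy labelings of a submodular energy. Kirillov, Shekhovtsov, Rother and Savchynskyy proved that this problem splits into $M$ independent energy minimizations if the labels are binary and the diversity is node-wise, permutation invariant and concave. We prove a dichotomy that needs none of these four assumptions. For every family of diversity terms, either the problem splits into $M$ independent minimizations with potentials fixed in advance, or every exact algorithm that makes polynomially many calls to an energy minimizer needs $\Omega(n/\log n)$ adaptive rounds on $n$ nodes. For node-wise permutation invariant measures we determine the boundary explicitly and give the potentials in closed form. In particular, concavity is unnecessary for binary labels when all nodes share one measure, whereas Hamming diversity is on the hard side as soon as there are three labels. For the latter case, with $K+1$ labels, we give an exact algorithm that performs $O(K\log n\log M)$ submodular minimizations on $nK$ elements.

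## 1 Introduction

A graphical model is only an approximation of the task it describes, so its lowest-energy labeling need not be the most useful one. Batra et al. [3] proposed to return $M$ labelings that have low energy and differ from each other, and computed them one at a time. Kirillov et al. [8] replaced this greedy procedure by a single objective: the total energy minus a reward for diversity.

The joint objective has $M$ times as many variables as the energy. Nevertheless, the main theorem of [10] shows that for binary submodular energies and concave, node-wise, permutation invariant diversity, it is minimized by $M$ independent runs of a solver for the original energy. Only the unary potentials change, and the changes are known beforehand. That paper ends by asking which multilabel measures have the decomposition used in its proof.

We answer this question and a more general one: for which diversity measures can *any* method solve the joint problem with a few parallel rounds of solver calls? There turns out to be no intermediate case between one round and almost linearly many.

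**Related work**

The closest work is [10], which builds on the monotonicity theory of Topkis [17] and on thresholding results such as [6]. Earlier, Kirillov et al. [9] proved that multilabel submodular energies have nested optimal tuples. For measures including the Hamming distance, they reduced the joint problem to one submodular minimization whose size grows with $M$.

De Berg, López Martínez and Spieksma [4] gave a related reduction for solution sets that form a distributive lattice. Iwamasa et al. [7] accelerated it using label counts and network flows. Those two papers maximize diversity over a set of feasible solutions, without a general submodular energy. All these works give sufficient conditions for efficient algorithms.

Chakrabarty et al. [5] proved that submodular minimization needs $\Omega(n/\log n)$ rounds of *evaluation* queries. This does not imply our lower bound, because our oracle solves their problem in one call. We borrow their idea of layers with geometrically decreasing weights and combine it with pointer chasing [14, 11]. A variant of pointer chasing was applied to evaluation queries in [1].

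**Contribution**

- We prove a dichotomy for arbitrary diversity terms, which may be multilabel, non-concave, asymmetric and high-order (Theorem 1).
- For node-wise permutation invariant measures we give a necessary and sufficient condition for decoupling, with closed-form potentials (Theorem 2). This strictly contains the main theorem of [10], already for binary labels.
- For multilabel Hamming diversity we give an exact algorithm whose subproblems have a ground set independent of $M$, and whose number of subproblems is logarithmic in both $n$ and $M$ (Theorem 3).

## 2 Background and Problem Definition

**Energy Minimization** Fix $K\ge1$ and $M\ge2$. Let $L=\{0,\dots,K\}$ and $[s]=\{1,\dots,s\}$. Labelings $y\in L^{\mathcal V}$ of a finite node set $\mathcal V$ are ordered coordinate-wise. An energy $E\colon L^{\mathcal V}\to\mathbb R$ is *submodular* if
$$E(y\wedge y')+E(y\vee y')\le E(y)+E(y')\quad\text{for all }y,y'.$$
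Equivalently [17], all *mixed differences* $E(y+e_u+e_v)-E(y+e_u)-E(y+e_v)+E(y)$, $u\ne v$, are non-positive. Throughout, $\arg\min$ denotes the lexicographically greatest minimizer. For a submodular function this is the highest minimizer.

**Joint-DivMBest Problem** A *diversity term* of arity $s$ is any function $\delta\colon(L^s)^M\to\mathbb R$. Let $\mathcal D$ be a non-empty, possibly infinite, family of terms. An *instance* consists of a submodular energy $E$ and a finite list of terms $\delta_f\in\mathcal D$, each applied to a tuple $f$ of distinct nodes, called its scope. Repetitions are allowed, and every node lies in some scope. The task is to minimize
$$E^M(\{y\})=\sum_{m=1}^M E(y^m)-\sum_f\delta_f(y^1_f,\dots,y^M_f)\tag{1}$$
over tuples $\{y\}=(y^1,\dots,y^M)$. The usual weight $\lambda>0$ is absorbed into the terms.

An instance is *simple* if its scopes partition $\mathcal V$. A term is *node-wise* if $s=1$, and *permutation invariant* if it is symmetric in its $M$ arguments.

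**Example 1** (Hamming diversity). *Every node carries the term $\lambda\sum_{m<m'}[\![y_v^m\ne y_v^{m'}]\!]$, where $[\![\cdot]\!]$ is the indicator of a statement.*

A tuple is *nested* if $y^1\le\dots\le y^M$. Repeatedly replacing two labelings by their meet and join sorts the labels at every node without increasing $\sum_mE(y^m)$. Hence, for node-wise permutation invariant terms, some optimal tuple is nested [9].

**Parametric Submodular Minimization** Write $E_1\trianglelefteq E_2$ if
$$E_1(y\wedge y')+E_2(y\vee y')\le E_1(y)+E_2(y')\quad\text{for all }y,y'.$$
Such relations can be added, and $E\trianglelefteq E$ means that $E$ is submodular. For functions on $L$, the relation $\gamma\trianglelefteq\gamma'$ says that every increment of $\gamma'$ is at most the corresponding increment of $\gamma$.

**Lemma 1** (cf. [17]). *If $E_1\trianglelefteq E_2$, then $\arg\min E_1\le\arg\min E_2$.*

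*Proof.* Call the two minimizers $y$ and $y'$. From $E_1(y)\le E_1(y\wedge y')$ we get $E_2(y\vee y')\le E_2(y')$. The tie-breaking rule forces $y\vee y'=y'$. □

**Solver Calls** We consider algorithms that know the nodes and the terms but access $E$ through a solver. A *call* submits any function $F\colon L^{\mathcal V}\to\mathbb R$ and receives $y=\arg\min(E+F)$ together with $E(y)$. Modifying unary potentials and evaluating $E$ are special cases of this kind of access. Calls are made in *rounds*, and each call may depend on the answers of earlier rounds. All other computation is free.

## 3 Joint M-Best-Diverse Problem: Decoupling and Its Limits

**Definition 1.** *The family $\mathcal D$* decouples *if one can assign to every $\delta\in\mathcal D$, of arity $s$, functions $\gamma^1_\delta,\dots,\gamma^M_\delta\colon L^s\to\mathbb R$ such that in every instance the labelings*
$$y^m=\arg\min_y\Big[E(y)+\sum_f\gamma^m_{\delta_f}(y_f)\Big],\qquad m\in[M],\tag{2}$$
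*minimize* (1).

Our main result says that when this fails, even a large amount of adaptivity does not repair it.

**Theorem 1** (Dichotomy). *For all $K$, $M$ and $\mathcal D$, exactly one of the following holds.*

*(a) $\mathcal D$ decouples, so one round of $M$ calls solves every instance.*

*(b) There is $c=c(K,M,\mathcal D)>0$ with the following property. Let $n\ge2$. If a randomized algorithm solves every simple instance on at most $n$ nodes with probability at least $2/3$, using at most $Q\ge1$ calls in $r\ge1$ rounds, then*
$$r\ge\frac{c\,n}{\log(nQ)}.$$

In case (b), any constant number of rounds requires $2^{\Omega(n)}$ calls.

For node-wise permutation invariant terms we can locate the boundary explicitly. Such a term depends only on the counts
$$x_l=|\{m: y_v^m<l\}|,\qquad 0\le x_1\le\dots\le x_K\le M,$$
and we also write it as $\delta(x)$. For $l\in[K]$, let $\delta_l(t)$ be its value on $t$ labels equal to $l-1$ and $M-t$ labels equal to $l$. Let $\bar\delta_l$ be the least concave majorant of $\delta_l$ on $\{0,\dots,M\}$, and put
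$$\bar\delta(x)=\delta_1(M)+\sum_{l=1}^K\big(\bar\delta_l(x_l)-\bar\delta_l(M)\big).$$
Let $B$ consist of $0$, $M$, and all points at which some $\bar\delta_l$, with $\delta\in\mathcal D$ and $l\in[K]$, changes slope.

**Theorem 2** (Closed form). *A family $\mathcal D$ of node-wise permutation invariant terms decouples if and only if every $\delta\in\mathcal D$ satisfies*
$$\delta(x)\le\bar\delta(x)\ \text{ for all }x,\quad\text{with equality whenever }x_1,\dots,x_K\in B.\tag{3}$$
*In that case* (2) *yields a nested optimal tuple with the unary potentials*
$$\gamma^m_\delta(\alpha)=\sum_{l=1}^{\alpha}\big(\bar\delta_l(m)-\bar\delta_l(m-1)\big),\qquad\alpha\in L.\tag{4}$$

Both theorems are proved in the supplement. Here we draw some consequences.

**Corollary 1.** *For $K=1$, decoupling holds if all terms are concave. It also holds if all terms are non-negative multiples of one arbitrary permutation invariant node-wise term.*

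The first statement is Theorem 2 of [10]. The second holds because a function meets its least concave majorant wherever the majorant changes slope.

**Corollary 2.** *For every $K$, the family of all terms $\sum_lg_l(x_l)$ with concave $g_l$ decouples.*

For these terms $\delta=\bar\delta$. An example is the range $\max_my_v^m-\min_my_v^m=\sum_l[\![0<x_l<M]\!]$.

**Corollary 3.** *Let $d$ be a symmetric function on $L^2$ that is zero on the diagonal and positive elsewhere. The term $\sum_{m<m'}d(y_v^m,y_v^{m'})$ decouples if and only if*
$$d(\alpha,\beta)=\sum_{l=\alpha+1}^\beta d(l-1,l)\quad\text{for all }\alpha<\beta.$$
*In particular, the Hamming distance and the squared distance fall under Theorem 1(b) for all $K\ge2$ and $M\ge2$.*

Indeed, $\delta_l(t)=d(l-1,l)\,t(M-t)$ is strictly concave, so $B=\{0,\dots,M\}$ and (3) reads $\delta=\bar\delta$. The product $x_l(M-x_l)$ counts the pairs separated by the threshold $l$. Thus the stated condition implies $\delta=\bar\delta$. Evaluating on the labels $(\alpha,\beta,\dots,\beta)$ gives the converse.

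## 4 Efficient Algorithmic Solutions

**Parallel Algorithm** Under condition (3), one computes the concave majorants and solves the $M$ problems (2) independently. Any solver that accepts modified unary potentials and returns the highest minimizer can be used. Problems $m$ and $m+1$ coincide unless $m\in B$, so $|B|-1$ calls suffice.

**Scaling Algorithm** For multilabel Hamming diversity, Corollary 3 rules out a few rounds of solver calls. We can still work with subproblems on $nK$ binary variables, the size of the threshold encoding of a single labeling, if their objectives may combine several values of $E$.

Let $n=|\mathcal V|$. Let $X$ be the set of vectors $\xi\in[0,1]^{\mathcal V\times[K]}$ with $\xi_{v,1}\le\dots\le\xi_{v,K}$ for all $v$. Let $X_N\subseteq X$ consist of those whose entries are multiples of $1/N$. With $\xi_{v,0}=0$ and $\xi_{v,K+1}=1$, define
$$y^t(\xi)_v=|\{l\in[K]:\xi_{v,l}<t\}|,\qquad (D\xi)_{v,l}=\xi_{v,l+1}-\xi_{v,l}\quad(0\le l\le K),$$
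$$\hat E(\xi)=\frac1{\lambda M}\int_0^1E(y^t(\xi))\,dt,\qquad\Psi(\xi)=\hat E(\xi)+\tfrac12\|D\xi\|_2^2 .$$

Nested tuples correspond bijectively to points $\xi\in X_M$ through $y^m=y^{m/M}(\xi)$. Label $l$ then occurs $M(D\xi)_{v,l}$ times at node $v$, so $E^M=\lambda M^2(\Psi-n/2)$.

The algorithm minimizes $\Psi$ on $X_N$ for $N=1,2,4,\dots,M$, passing from $N$ to $\min(2N,M)$. The stage $N=1$ is a minimization of $E$. Each later stage rounds the previous solution down to the new grid and runs steepest descent: it takes the best feasible move $\xi\mapsto\xi\pm\mathbf 1_S/N$, $S\subseteq\mathcal V\times[K]$, until no move improves $\Psi$.

**Theorem 3.** *For Hamming diversity and any submodular energy, the scaling algorithm finds an exact minimizer of* (1) *with $O(K\log(2n)\log M)$ minimizations of submodular functions over lattices of subsets of an $nK$-element set. Evaluating any of these functions takes at most $M$ evaluations of $E$.*

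The reductions of [9, 4] lead to one minimization on order $nKM$ elements. The scaling scheme itself is standard for $L^\natural$-convex functions [12]. However, the general proximity theorem [12, Theorem 7.18] is linear in the dimension and gives $O(nK\log M)$ minimizations. The new ingredient is a proximity bound that is logarithmic in $n$ (Lemma 6).

## 5 Conclusion and Outlook

For submodular energies, a family of diversity terms either decouples completely or forces almost linearly many rounds of solver calls. For node-wise permutation invariant terms, condition (3) decides between the two cases.

Several questions remain. For asymmetric or high-order terms we prove the dichotomy but give no test as explicit as (3). For high-order terms we also do not claim that the problems (2) are submodular. Finally, the lower bound concerns exact solutions and uses high-order energies with an exponentially large range of values. It leaves open what can be achieved for pairwise energies or by approximation.

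## References

[1] S. Assadi, Y. Chen, S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. STOC, 2019.

[2] F. Bach. Submodular functions: from discrete to continuous domains. Mathematical Programming, 2019.

[3] D. Batra, P. Yadollahpour, A. Guzman-Rivera, G. Shakhnarovich. Diverse M-best solutions in Markov random fields. ECCV, 2012.

[4] M. de Berg, A. López Martínez, F. Spieksma. Finding diverse solutions in combinatorial problems with a distributive lattice structure. arXiv:2504.02369, 2025.

[5] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford. Improved lower bounds for submodular function minimization. FOCS, 2022.

[6] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. Journal of the ACM, 2001.

[7] Y. Iwamasa, T. Matsuda, S. Morihira, H. Sumita. A general framework for finding diverse solutions via network flow and its applications. arXiv:2504.17633, 2025.

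[8] A. Kirillov, B. Savchynskyy, D. Schlesinger, D. Vetrov, C. Rother. Inferring M-best diverse labelings in a single one. ICCV, 2015.

[9] A. Kirillov, D. Schlesinger, D. Vetrov, C. Rother, B. Savchynskyy. M-best-diverse labelings for submodular energies and beyond. NIPS, 2015.

[10] A. Kirillov, A. Shekhovtsov, C. Rother, B. Savchynskyy. Joint M-best-diverse labelings as a parametric submodular minimization. NIPS, 2016. arXiv:1606.07015.

[11] X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.

[12] K. Murota. Discrete Convex Analysis. SIAM, 2003.

[13] K. Murota, A. Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. Operations Research Letters, 2014.

[14] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.

[15] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. Annales de l'Institut Fourier, 1965.

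[16] J. Thapper, S. Živný. The complexity of finite-valued CSPs. Journal of the ACM, 2016.

[17] D. M. Topkis. Minimizing a submodular function on a lattice. Operations Research, 1978.

# Supplementary Materials

Section 6 proves that condition (3) is sufficient. Section 7 proves Theorem 1 and deduces that (3) is necessary. Section 8 proves Theorem 3.

## 6 Permutation Invariant Case

In a nested tuple, $y_v^m\ge l$ holds exactly when $m>x_l$. Hence any functions $\gamma^m\colon L\to\mathbb R$ satisfy
$$\sum_m\gamma^m(y_v^m)=\sum_m\gamma^m(0)-\sum_lg_l(x_l),\qquad g_l(t)=-\sum_{m>t}\big(\gamma^m(l)-\gamma^m(l-1)\big).\tag{5}$$
Moreover, $g_l(t)-g_l(t-1)=\gamma^t(l)-\gamma^t(l-1)$. So all $g_l$ are concave if and only if $\gamma^1\trianglelefteq\dots\trianglelefteq\gamma^M$.

*Proof of sufficiency in Theorem 2.* Let $\{\hat y\}$ be given by (2) and (4). Here $g_l(t)=\bar\delta_l(t)-\bar\delta_l(M)$ is concave, so $\{\hat y\}$ is nested by Lemma 1.

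Let $\bar E^M$ be the objective (1) with every $\delta$ replaced by $\bar\delta$. By (5), on nested tuples $\bar E^M$ is a constant plus the sum of the objectives in (2). Therefore $\{\hat y\}$ minimizes $\bar E^M$ among nested tuples.

If $m\notin B$, problems $m$ and $m+1$ coincide, and so $\hat y^m=\hat y^{m+1}$. All counts of $\{\hat y\}$ therefore lie in $B$. By (3), every nested $\{y\}$ satisfies
$$E^M(\{\hat y\})=\bar E^M(\{\hat y\})\le\bar E^M(\{y\})\le E^M(\{y\}).$$
Since some optimal tuple is nested, $\{\hat y\}$ is optimal. □

### 6.1 Related Results and Limitations

Identity (5) shows that the node-wise permutation invariant measures expressible as a sum with monotone differences are exactly those of Corollary 2. This answers the closing question of [10] for that class, and the thresholding theorem of [10] applies to these measures directly. The identity does not show that other measures fail to decouple, and Corollary 1 shows that some of them do decouple. A converse needs the argument below.

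## 7 General Case

We first find the ordering of the $M$ labelings that $\mathcal D$ enforces. On tuples respecting it, each term either separates or can be made to tie two labelings together. Such a tie yields the lower bound.

### 7.1 Nestedness

For a tuple put $\mathrm{rel}(\{y\})=\{(m,m'):y^m\le y^{m'}\}$. Call an instance *generic* if all mixed differences of its energy are negative and all its optimal tuples are permutations of each other.

An arbitrarily small change of the energy makes any instance generic. Subtracting $\varepsilon\sum_{u<v}y_uy_v$ moves the energy into the open set of functions with negative mixed differences. Two tuples that are not permutations of each other tie only on a hyperplane of energies, and finitely many hyperplanes can be avoided.

In a generic instance, all optimal tuples have the same $|\mathrm{rel}|$. Choose a generic instance that minimizes this number and, subject to that, has the fewest optimal tuples. We call it the *anchor*. Its role resembles that of constants in core valued constraint languages [16].

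Let $\mathcal W$ be the anchor's node set, $E_0$ its energy and $\mathrm{opt}_0$ its optimal value. Fix any optimal tuple $\{p\}$. A tuple $\{y\}$ on any node set is *ordered* if $p^m\le p^{m'}$ implies $y^m\le y^{m'}$. Choose $\sigma>0$ such that all mixed differences of $E_0$ are at most $-\sigma$, and all non-optimal anchor tuples have value at least $\mathrm{opt}_0+\sigma$.

A function $H\colon L^{\mathcal W}\times L^{\mathcal V}\to\mathbb R$ is *admissible* if every $H(q,\cdot)$ is submodular and $H(q',\cdot)-H(q,\cdot)$ is non-increasing whenever $q\le q'$. Non-negative combinations of admissible functions are admissible.

**Lemma 2.** *Let terms $\delta_f\in\mathcal D$ cover a new node set $\mathcal V$. Let $H$ be admissible, and let $R$ be an integer with $R\sigma>2M\|H\|_\infty$. Take the energy $RE_0(q)+H(q,y)$, the terms $\delta_f$, and $R$ copies of every anchor term. This is an instance, and its optimal value is*
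$$R\cdot\mathrm{opt}_0+\min_{\{y\}\text{ ordered}}\Big[\sum_mH(p^m,y^m)-\sum_f\delta_f(\{y\}_f)\Big].\tag{6}$$

*Proof.* Mixed differences within $\mathcal W$ are at most $-R\sigma+4\|H\|_\infty<0$. All others are non-positive by admissibility. So the energy is submodular.

In every optimal tuple, the anchor part $\{q\}$ is optimal for the anchor. Otherwise, replacing it by $\{p\}$ would save at least $R\sigma$ and cost at most $2M\|H\|_\infty$.

Perturb the combined instance to a generic one, so slightly that no new tuple becomes optimal. Let $\{(q,y)\}$ be optimal after the perturbation. We have $\mathrm{rel}(\{(q,y)\})\subseteq\mathrm{rel}(\{q\})$, and the first minimality property of the anchor forces equality. In particular, $q^m=q^{m'}$ implies $y^m=y^{m'}$.

All optimal tuples of the perturbed instance have the same multiset of pairs $(q^m,y^m)$. Hence $\{q\}$ determines $\{y\}$, and restriction to $\mathcal W$ maps these tuples injectively to optimal anchor tuples. By the second minimality property, this map is onto.

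Thus some optimal tuple has anchor part $\{p\}$. Its relation equals $\mathrm{rel}(\{p\})$, so its $\mathcal V$-part is ordered. This tuple is also optimal before the perturbation, which proves (6). □

Taking $H(q,y)=E(y)$ makes the two parts independent and gives the following.

**Corollary 4.** *Every instance has an ordered optimal tuple.*

### 7.2 Thresholding or Coupling

Group the indices $m$ into *classes* according to the labeling $p^m$. Class $j$ has size $w_j$ and labeling $p_j$. The classes form a poset $P$, in which $j\le k$ means $p_j\le p_k$. On a scope of arity $s$, an ordered tuple is a monotone map $a\colon P\to L^s$.

Call $(j,u,l)\in P\times[s]\times[K]$ a *cell* of class $j$. Say that $(k,u,l')$ lies below $(j,u,l)$ if $k\ge j$ and $l'\le l$. Identify $a$ with the set $\{(j,u,l):a_{j,u}\ge l\}$. The monotone maps are then exactly the *ideals*, that is, the downward closed sets of cells.

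A *price* is a real function $d$ on cells with $d(k,u,l)\le d(j,u,l)$ whenever $j\le k$. Put
$$\langle d,a\rangle=\sum_{(j,u,l)\in a}w_j\,d(j,u,l).$$

**Definition 2.** *A* coupler *consists of a term $\delta\in\mathcal D$ and a price $d$ such that $\langle d,a\rangle-\delta(a)$ has exactly two minimizing ideals, and their symmetric difference consists of two cells of different classes.*

We will *localize* to an interval of ideals $S\subseteq T$ as follows. Prescribe values on $T\setminus S$ that satisfy the price inequalities among themselves. Set $d=-C$ on $S$ and $d=C$ outside $T$. For large $C$ this is a price, and all minimizers of $\langle d,a\rangle-\delta(a)$ lie between $S$ and $T$.

**Lemma 3.** *Suppose there is no coupler. Then for every $\delta\in\mathcal D$ there are functions $\gamma_j\colon L^s\to\mathbb R$, with $\gamma_j\trianglelefteq\gamma_k$ for $j<k$, such that all ideals $a$ satisfy*
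$$-\delta(a)=\mathrm{const}+\sum_{j\in P}w_j\gamma_j(a_j).\tag{7}$$

*Proof.* Write $g=-\delta$.

*Step 1: different classes do not interact.* Let $c,c'\notin a$ be cells of different classes such that $a$, $a+c$ and $a+c'$ are ideals. Put
$$\mu=g(a+c+c')-g(a+c)-g(a+c')+g(a).$$
Localize to the interval from $a$ to $a+c+c'$. The two cells are incomparable, so their prices can be chosen freely. In terms of their indicators $z,z'$, we can make the objective equal to $\mu(z-\frac12)(z'-\frac12)+\mathrm{const}$. If $\mu\ne0$, this is a coupler. Hence $\mu=0$.

*Step 2: separation.* Suppose a cell $c$ of class $j$ can be added to each of two ideals $a,a'$ with $a_j=a'_j$. Then it can be added to $a\cap a'$. We can pass from $a\cap a'$ to $a$, and also to $a'$, through ideals, adding one cell at a time and none of class $j$. By Step 1, the increment of $g$ caused by $c$ stays constant along these paths. So it depends only on $c$ and $a_j$.

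Define $w_j\gamma_j(\alpha)$ as the value of $g$ on the monotone map that equals $\alpha$ at $j$, equals $(K,\dots,K)$ at every $i>j$, and is zero elsewhere. The two sides of (7) now have the same increment for every addition of a cell. Summing increments from the empty ideal gives (7).

*Step 3: ordered increments.* Write $\partial_u\gamma(\alpha)=\gamma(\alpha+e_u)-\gamma(\alpha)$. We claim that
$$\partial_u\gamma_k(\beta)\le\partial_u\gamma_j(\alpha)\qquad\text{if }j<k,\ \ \alpha\le\beta,\ \ \alpha_u=\beta_u<K.\tag{8}$$
It suffices to prove this when $k$ covers $j$. The general case follows along a chain of covers, using $\beta$ on both sides after the first step.

Let $S$ equal $\alpha$ at $j$, $\beta$ at $k$, $(K,\dots,K)$ at every other $i>j$, and zero elsewhere. This map is monotone because no class lies strictly between $j$ and $k$. Let $c=(j,u,\alpha_u+1)$ and $c'=(k,u,\alpha_u+1)$. The interval from $S$ to $S+c+c'$ contains exactly three ideals: $S$, $S+c'$ and $S+c+c'$.

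Localize to this interval, giving both cells the price
$$\theta=-\frac{w_j\,\partial_u\gamma_j(\alpha)+w_k\,\partial_u\gamma_k(\beta)}{w_j+w_k}.$$
The two ends have equal value. The value of the middle ideal minus this value is $w_k(\theta+\partial_u\gamma_k(\beta))$. If (8) fails, this number is positive and we have a coupler. So (8) holds.

*Step 4: the relation $\trianglelefteq$.* Take any $\alpha,\beta\in L^s$. Walk from $\alpha\wedge\beta$ to $\alpha$ by unit increments, and from $\beta$ to $\alpha\vee\beta$ by the same increments. At each step the first point is below the second, and they agree in the coordinate being increased. Summing (8) gives
$$\gamma_k(\alpha\vee\beta)-\gamma_k(\beta)\le\gamma_j(\alpha)-\gamma_j(\alpha\wedge\beta).\qquad\square$$

**Corollary 5.** *If there is no coupler, then $\mathcal D$ decouples.*

*Proof.* Set $\gamma_\delta^m=\gamma_j$ for $m$ in class $j$. The problems (2) coincide within each class, and Lemma 1 applies to classes $j<k$. Their solutions therefore form an ordered tuple. By (7), this tuple minimizes (1) among ordered tuples. By Corollary 4, it is optimal. □

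### 7.3 Lower Bound

**Lemma 4.** *Suppose there is a coupler. Then there is a constant $C_1\ge1$ with the following property. Let Alice and Bob hold integer-valued submodular functions $g_A$ and $g_B$ on $\{0,1\}^\nu$, bounded in absolute value by a public number $T\ge2$. Any algorithm as in Theorem 1(b) with $n\ge C_1\nu$ yields a public-coin protocol that computes $\min(g_A+g_B)$ with probability at least $2/3$. The protocol uses $2r+2$ messages, starting with Alice, and $O(Q(\nu+\log T))$ bits.*

All constants here depend only on $K$, $M$, the anchor and the coupler.

*Proof.* Let $(\delta,d)$ be a coupler whose minimizers $a,a'$ differ in the cells $c=(j,u,l)$ and $c'=(k,u',l')$. Name the cells so that $k\not\le j$. Then $p_j\not\ge p_k$.

*Realizing prices.* For any price $e$, define
$$U_e(q,\alpha)=\sum_{t=1}^s\sum_{h=1}^{\alpha_t}\min\{e(i,t,h): i\in P,\ p_i\le q\},$$
where an empty minimum is the largest value of $e$. This function is a sum of unary functions of $\alpha$, with increments that are non-increasing in $q$. So it is admissible. At $q=p_i$ the minimum equals $e(i,t,h)$. Consequently $\sum_iw_iU_e(p_i,b_i)=\langle e,b\rangle$ for every ideal $b$.

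*Encoding the two functions.* Take $\nu$ disjoint copies of $\delta$, so that a labeling is $y=(y_1,\dots,y_\nu)$ with $y_i\in L^s$. Define $z^A(y),z^B(y)\in\{0,1\}^\nu$ by
$$z^A(y)_i=1\iff[\![y_{i,u}\ge l]\!]=[\![c\in a']\!],\qquad z^B(y)_i=1\iff[\![y_{i,u'}\ge l']\!]=[\![c'\in a']\!].$$
Each of these maps either preserves or exchanges $\wedge$ and $\vee$. Hence $g_A\circ z^A$ and $g_B\circ z^B$ are submodular. With $|\cdot|$ denoting the sum of coordinates, put
$$G(q,y)=\begin{cases}g_B(z^B(y))/w_k-4T|y|&\text{if }q\ge p_k,\\ g_A(z^A(y))/w_j&\text{otherwise.}\end{cases}$$
The first expression minus the second is non-increasing in $y$, since a unit step changes each of $g_A$ and $g_B$ by at most $2T$. So $G$ is admissible.

For $z\in\{0,1\}^\nu$, let $\{y(z)\}$ be the ordered tuple whose $i$-th copy is $a$ if $z_i=0$ and $a'$ if $z_i=1$. Its labelings in class $j$ have $z^A=z$, and those in class $k$ have $z^B=z$. In every other class, the labeling is independent of $z$ and identical on all copies. Therefore
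$$\sum_mG(p^m,y^m(z))=C_G+g_A(z)+g_B(z)-\tau|z|.\tag{9}$$
Here $\tau=\pm4Tw_k$ is public, and $C_G$ is determined by public data and the values of $g_A,g_B$ at $\mathbf 0$ and $\mathbf 1$.

To cancel the last term, choose a price $d'$ with $\langle d',a'\rangle-\langle d',a\rangle=\tau$. Such a price exists. The function equal to $-1$ on an ideal and $+1$ elsewhere is a price for which that ideal is strictly cheapest. We take a suitable positive multiple of this price for $a$ if $\tau>0$, and for $a'$ if $\tau<0$.

*The instance.* Let $\rho>0$ be the gap between the smallest and the next value of $\langle d,\cdot\rangle-\delta$ on ideals. Set
$$H(q,y)=\sum_{i=1}^\nu U_d(q,y_i)+\varepsilon\Big[G(q,y)+\sum_{i=1}^\nu U_{d'}(q,y_i)\Big].$$
Choose $\varepsilon>0$, using only public data, so that the second summand has absolute value at most $\rho/(3M)$. Then $\|H\|_\infty=O(\nu)$, and Lemma 2 applies with a public $R=O(\nu)$.

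An ordered tuple not of the form $\{y(z)\}$ loses at least $\rho$ in the coupler objectives and gains at most $2\rho/3$ from the second summand. By (6) and (9), the optimal value is therefore
$$\text{a public constant}+\varepsilon\big(C_G+\min(g_A+g_B)\big).\tag{10}$$

We now make the instance simple. Keep each anchor node $v$ in one of its scopes, and replace every other occurrence by a new node $v'$. Add the submodular penalty $Z|q_v-q_{v'}|$ to the energy, where $Z$ exceeds twice the largest absolute value of an anchor term. If $v'$ disagrees with $v$ in some labeling, giving it the labels of $v$ saves at least $Z$ and changes one term by less than $Z$. So the optimal value is unchanged. The number of nodes is $s\nu+O(R)\le C_1\nu$.

*The protocol.* Assign the labelings with $q\ge p_k$ to Bob and all others to Alice. The energy of a labeling is determined by public data and one integer in $[-T,T]$ known to its owner.

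Both players run the algorithm with shared randomness. For a call $F$, each sends the lexicographically greatest minimizer of $E+F$ among their own labelings, together with its integer. Both then know the answer. This takes $O(\nu+\log T)$ bits per call and two messages per round.

In two final messages, they exchange the integers of the $M$ output labelings and the four values that determine $C_G$. If the output is optimal, they read off $\min(g_A+g_B)$ from (10). □

In *pointer chasing*, Alice and Bob hold maps $\pi_A,\pi_B$ from $\{0,\dots,N-1\}$ to itself. Put $t_0=0$, and let $t_i=\pi_A(t_{i-1})$ for odd $i$ and $t_i=\pi_B(t_{i-1})$ for even $i$. We use the following result [11, Theorem 1.2 and Corollary 1.3], which strengthens [14]:

> Every public-coin protocol with $\kappa-1$ messages, starting with Alice, that computes the parity of $t_\kappa$ with probability at least $2/3$ communicates $\Omega(N/\kappa)$ bits.

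**Lemma 5.** *Let $b\ge1$, $N=2^b$ and $\nu=2b\kappa$. Without communicating, Alice and Bob can construct integer-valued submodular functions $g_A,g_B$ on $\{0,1\}^\nu$, bounded by a public $T=2^{O(\nu)}$, such that $\min(g_A+g_B)=t_\kappa$.*

*Proof.* Encode a pointer by its $b$ binary digits followed by their complements. Every code has exactly $b$ ones. For $x\in\{0,1\}^{2b}$, let $\mathrm{num}(x)$ be the number given by its first $b$ bits. Let $\phi_i(x)$ be the code of $\pi_A(\mathrm{num}(x))$ for odd $i$, and of $\pi_B(\mathrm{num}(x))$ for even $i$. Define
$$h_i(x,z)=\|z-\phi_i(x)\|_1-2(|x|-b)|z|-2b(|x|-b)^2,\qquad x,z\in\{0,1\}^{2b}.$$
This function is submodular, as its mixed differences show:

- For two coordinates of $z$, the mixed difference is zero.
- For one coordinate of $x$ and one of $z$, the first term contributes at most $2$, the second $-2$, and the third zero.
- For two coordinates of $x$, the first term contributes at most $4b$, the second zero, and the third $-4b$.

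Also $|h_i|\le8b^3$, and $h_i(x,z)=\|z-\phi_i(x)\|_1$ whenever $x$ is a code.

Split the $\nu$ variables into blocks $z_1,\dots,z_\kappa$, and let $z_0$ be the code of $0$. With $\Theta=2N+16b^3$, consider
$$\sum_{i=1}^\kappa\Theta^{\kappa+1-i}h_i(z_{i-1},z_i)+\mathrm{num}(z_\kappa).$$
Alice takes the odd summands and the linear function $\mathrm{num}$. Bob takes the even summands. Both functions are bounded by $8b^3\kappa\Theta^\kappa+N=2^{O(\nu)}$.

If every $z_i$ is the code of $t_i$, the value is $t_\kappa$. Otherwise, let $i$ be the first incorrect block. All earlier summands vanish and $h_i\ge1$. The value is then at least
$$\Theta^{\kappa+1-i}\Big(1-\frac{8b^3}{\Theta-1}\Big)\ge\frac\Theta2>t_\kappa.\qquad\square$$

*Proof of Theorem 1.* The alternatives exclude each other, since (a) gives $r=1$ and $Q=M$ for every $n$. If there is no coupler, (a) holds by Corollary 5.

Otherwise, take an algorithm as in (b). Put $\kappa=2r+3$ and $b=\lfloor n/(2C_1\kappa)\rfloor$. If $b\ge1$, Lemmas 4 and 5 give a protocol for $t_\kappa$ with $\kappa-1$ messages and $O(Qn)$ bits. Hence $2^b=O(\kappa Qn)=O(Qn^2)$, and so $b+1=O(\log(nQ))$. The last bound also holds when $b=0$. Finally,
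$$n<2C_1\kappa(b+1)\le10C_1r(b+1),$$
which gives (b). □

### 7.4 Application to Permutation Invariant Measures

*Proof of necessity in Theorem 2.* Suppose $\mathcal D$ decouples. By the preceding proof, there is no coupler, whichever optimal anchor tuple $\{p\}$ is fixed. Choose $\{p\}$ nested.

The classes are then consecutive intervals of $[M]$. Let $B'$ consist of $0$ and their right endpoints. At a node, the ordered tuples are exactly the nested ones with all counts in $B'$.

Fix $\delta\in\mathcal D$. By Lemma 3 and (5), there is a function
$$\varphi(x)=\mathrm{const}+\sum_lg_l(x_l)$$
that equals $\delta(x)$ whenever all $x_l\in B'$. Each $g_l$ is concave and changes slope only in $B'$.

We claim that $\delta\le\varphi$ everywhere. Given $x$, choose a supergradient $\theta_l$ of $g_l$ at $x_l$. Consider the one-node instance with term $\delta$ and energy $E(\alpha)=\sum_l\theta_l[\![\alpha<l]\!]$. Its objective, as a function of the counts, is $\langle\theta,\cdot\rangle-\delta$. By Corollary 4, it has a minimizer $x'$ with all counts in $B'$. Thus
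$$\langle\theta,x\rangle-\delta(x)\ \ge\ \langle\theta,x'\rangle-\varphi(x')\ \ge\ \langle\theta,x\rangle-\varphi(x),$$
which proves the claim.

Now restrict to tuples that use only the labels $l-1$ and $l$. All counts other than $x_l$ are then fixed at $0$ or $M$. Up to an additive constant, $g_l$ is therefore a concave majorant of $\delta_l$ that meets it on $B'$ and is affine between consecutive points of $B'$. Such a function must be $\bar\delta_l$.

It follows that $\varphi-\bar\delta$ is constant. The constant is zero, because both functions equal $\delta$ when all labels are $0$. Since $\delta\in\mathcal D$ was arbitrary, we also get $B\subseteq B'$. This proves (3). □

## 8 Multilabel Hamming Diversity

We use the notation of Section 4. Up to a positive factor and a reflection of coordinates, $\hat E$ is the Lovász extension of $E$ on a product of chains. It is convex because $E$ is submodular [2].

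### 8.1 Discrete Convexity and Rounding

Let $\xi,\zeta\in X$ and $c\ge0$. Put $u=\xi-\zeta$ and $\omega=\max(u-c,0)$. Both vanish at the boundary indices $l=0$ and $l=K+1$, and $D$ is applied to them with these boundary values.

The points $\xi-\omega=\xi\wedge(\zeta+c)$ and $\zeta+\omega=\zeta\vee(\xi-c)$ lie in $X$. For every real $t$,
$$y^{t+c}(\xi-\omega)=y^{t+c}(\xi)\vee y^t(\zeta),\qquad y^t(\zeta+\omega)=y^{t+c}(\xi)\wedge y^t(\zeta).$$
Apply submodularity and integrate over $t\in(-c,1]$. Thresholds outside $(0,1]$ give the lowest or the highest labeling and contribute equally to both sides. We obtain
$$\hat E(\xi-\omega)+\hat E(\zeta+\omega)\le\hat E(\xi)+\hat E(\zeta).\tag{11}$$
Since $t\mapsto\max(t-c,0)$ is non-decreasing and 1-Lipschitz,
$$\|D\omega\|_2^2\le\langle D\omega,Du\rangle.\tag{12}$$

Replacing $(\xi,\zeta)$ by $(\xi-\omega,\zeta+\omega)$ changes the sum of the two quadratic terms by $\|D\omega\|_2^2-\langle D\omega,Du\rangle\le0$. Hence (11) also holds for $\Psi$. On the grid $X_N$, this is the translation submodularity that characterizes $L^\natural$-convex functions [12].

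For such functions, one steepest descent step consists of two submodular minimizations over the lattices of feasible sets $S$. The descent stops at a global minimizer after $O(1+\ell)$ steps, where $\ell$ is the $\ell_\infty$-distance, in grid units, from the starting point to a minimizer [13].

Next, for $\xi\in X$ and $U$ uniform on $[0,1)$, let $\xi^U=\lfloor N\xi+U\rfloor/N\in X_N$. For $t\in((m-1)/N,m/N]$ we have $y^t(\xi^U)=y^{(m-U)/N}(\xi)$. Therefore $\mathbb E\,\hat E(\xi^U)=\hat E(\xi)$.

Each entry of $D\xi^U$ is an unbiased rounding of the corresponding entry of $D\xi$ to an adjacent grid point. Let $\psi_N$ be the piecewise linear interpolation of $t^2/2$ at the multiples of $1/N$. Then
$$\mathbb E\,\Psi(\xi^U)=\Psi_N(\xi):=\hat E(\xi)+\sum_{v,l}\psi_N\big((D\xi)_{v,l}\big).$$
Since $\Psi_N=\Psi$ on $X_N$, every minimizer of $\Psi$ on $X_N$ minimizes $\Psi_N$ on all of $X$.

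### 8.2 Proximity

The next proof adapts Stampacchia's truncation method from elliptic equations [15].

**Lemma 6.** *Let $\xi$ and $\zeta$ minimize $\Psi$ on $X_N$ and $X_{N'}$ respectively, and put $\eta=\frac1{2N}+\frac1{2N'}$. Then*
$$\|\xi-\zeta\|_\infty\le\eta\,(K+1)\log_2(2n).$$

*Proof.* Fix $c\ge0$ and define $u$ and $\omega$ as above. By convexity, (11) remains true with $\tau\omega$ in place of $\omega$, for $0<\tau\le1$. By optimality,
$$\Psi_N(\xi-\tau\omega)+\Psi_{N'}(\zeta+\tau\omega)\ge\Psi_N(\xi)+\Psi_{N'}(\zeta).$$
So the sum of the $\psi_N$ and $\psi_{N'}$ terms cannot decrease under this move.

The one-sided derivatives of $\psi_N$ at $t$ are within $1/(2N)$ of $t$. Dividing by $\tau$ and letting $\tau\to0$ gives $\langle D\omega,Du\rangle\le\eta\|D\omega\|_1$. With (12),
$$\|D\omega\|_2^2\le\eta\|D\omega\|_1 .$$

Let $n(c)$ be the number of nodes $v$ with $\max_lu_{v,l}>c$, and put $h=\eta(K+1)$. The vector $D\omega$ has at most $(K+1)\,n(c)$ non-zero entries. The Cauchy–Schwarz inequality therefore gives $\|D\omega\|_1\le h\,n(c)$.

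At a node counted by $n(c+h)$, the sequence $\omega_{v,\cdot}$ starts at zero, exceeds $h$ and returns to zero. It contributes at least $2h$ to $\|D\omega\|_1$. Hence $n(c+h)\le n(c)/2$ for all $c\ge0$.

Since $n(0)\le n$, we get $n(ih)=0$ for $i=\lfloor\log_2n\rfloor+1$. Thus $\xi-\zeta\le h\log_2(2n)$ in every coordinate. Exchanging $\xi$ and $\zeta$ completes the proof. □

*Proof of Theorem 3.* Consecutive stages have $N'\le2N$, so $N'\eta\le3/2$. By Lemma 6, the rounded starting point is within
$$1+\tfrac32(K+1)\log_2(2n)$$
grid units of a minimizer on $X_{N'}$. Each of the $O(\log M)$ stages therefore takes $O(K\log(2n))$ submodular minimizations on the ground set $\mathcal V\times[K]$. Evaluating $\Psi$ on $X_N$ takes $N\le M$ evaluations of $E$. The last stage yields the best nested tuple, which minimizes (1). □
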